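# Risk-Neutral Regret Rates for Lipschitz Risk Objectives in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent has more to estimate than a risk-neutral one. We ask what this costs when every policy used during training is judged by the risk objective. Consider a Markov decision process with $S$ states, $A$ actions, unknown transitions, and known deterministic rewards. Let the objective be any known function of the per-step reward distribution that is $\Lambda$-Lipschitz in the Kolmogorov distance. No convexity or concavity is assumed, so the mean-volatility, the mean–semi-deviation of order one, CVaR, and Lipschitz distortions are all covered. We give an algorithm whose regret over $K$ episodes is $\tilde O(\Lambda(\sqrt{SAK}+S^2A))$ with high probability, where the effective horizon enters only logarithmically. The leading term is the minimax rate of the risk-neutral problem, and it is smaller by a factor of at least $\sqrt S$ than in the earlier bounds we know of at this level of generality. The same rate holds for Wasserstein-Lipschitz objectives of the discounted return, and for the cumulative violation of feasible closed constraints on the per-step distribution. The algorithm calibrates each policy by rehearsing on stored transitions that it has not yet inspected, and deploying the calibrated policy refills the store. The deployed policies are mixtures of deterministic policies. We make no claim of computational efficiency.

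**Keywords:** Reinforcement Learning, Risk Aversion, Reward Volatility, Minimax Regret, Sample Reuse.

## Introduction

Risk is often measured through the distribution of the reward received in a single step. The mean-volatility objective of Bisi et al. [1], for example, subtracts a multiple of the variance of this distribution from its mean. Eldowa's thesis [2] asks whether such an objective is harder to learn than the expected return. It shows that an actor-critic algorithm, given a separate batch of samples for estimating the mean, approaches a stationary point at the rate of its risk-neutral counterpart. Among the questions it leaves open are the treatment of other risk measures and the role of the separate batch.

We study the underlying question for all Lipschitz risk objectives together, and under a demanding criterion. The agent is compared with the globally optimal policy, and it is charged in every episode for the policy that it actually uses. A batch collected with a poor policy, only to estimate something, is charged like any other.

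For a general objective, there is a reason to expect a higher price. Suppose one state-action pair leads uniformly to $S$ states, in each of which the agent can lock in a reward of either zero or one. Suppose also that the objective is to bring the mean reward close to a prescribed level. After $n\ge S$ samples, a policy that locks in one on the most frequently observed states can be optimal in the empirical model and still miss the level by order $\sqrt{S/n}$. The error can be corrected by trying policies on fresh data. However, the policies tried along the way are themselves poor, and paying for them leads to regret of order $K^{2/3}$. We show how to make the correction without playing them.

### Contributions

Our main result is Theorem 3.1. It applies to tabular problems in which an episode produces an outcome through a known rule. For any known $\Lambda$-Lipschitz objective of the outcome distribution, it gives regret
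$$\tilde O\big(\Lambda(\sqrt{SAK}+S^2A)\big).$$
Here the Lipschitz condition refers to the largest discrepancy over a finite family of bounded statistics, whose size enters only logarithmically. The theorem also controls constraint violations, with no cancellation between episodes. We specialize it to the per-step reward and to the return. A lower bound, valid for discount factors $\gamma\ge1-1/\log_2S$, shows that the rate is optimal up to logarithms once $K\ge S^3A$.

The new ingredient is a way of financing the separate batch. The agent runs its trial policies in a simulator made of stored transitions, and then deploys only their uniform mixture. In expectation, the mixture visits each pair as often as the trials did on average. Deploying it therefore replenishes the store exactly where it is being used.

### Outline

- Chapter 1 reviews earlier work and the tools we borrow.
- Chapter 2 formulates the problem.
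- Chapter 3 presents the algorithm and proves the regret bound.
- Chapter 4 derives the applications and the lower bound.

## Chapter 1. Regret in Risk-Averse Reinforcement Learning

### 1.1 Objectives That Reduce to Expected Rewards

For the expected return, normalized to $[0,1]$, Zhang, Ji, and Du [3] obtain regret $\tilde O(\sqrt{SAK}+S^2A)$ with a time-homogeneous kernel. This is our benchmark.

Some risk objectives are a maximum, over a few parameters, of ordinary expected rewards. This holds for the mean-volatility [4], for CVaR, and for optimized certainty equivalents. Near-minimax regret for the CVaR of the return [5], reductions to risk-neutral learning [6], and recent sample complexity bounds [7] all rely on such a representation. Our theorem includes the mean-volatility and CVaR, but its new content concerns objectives without this structure, for which an optimal policy may have to randomize.

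### 1.2 General Objectives

Bastani et al. [8] treat Lipschitz weightings of the quantiles of the return, with a leading term of order $S^{3/2}\sqrt{AK}$. Chen et al. [9] treat Kolmogorov-Lipschitz risk measures under function approximation. In the tabular case their analysis estimates the entire kernel, and the leading term is at least of order $S\sqrt{AK}$.

The same factor appears in neighboring problems. For constrained problems without cancellation between episodes, the bounds of Efroni et al. [10] pay for the number of successor states. For $d$ objectives, Yu et al. [11] pay a factor $\sqrt{\min\{d,S\}}$, and control only the average over episodes.

A different notion of regret applies the risk measure to the whole stream of rewards, pooled across policies. For the mean-variance, it has minimax order $K^{2/3}$ already in bandits [12]. We do not consider that notion.

### 1.3 Borrowed Tools

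Our planner uses optimism at poorly known pairs, in the spirit of R-max [13], and the total variance argument of Azar et al. [14]. The idea of chaining optimal value functions over covers of a convex hull of rewards is due to Wang [15], who works with a generative model and linear objectives. Lemma 3.4 adapts it to unequal sample sizes.

Reaching a target vector through a sequence of scalar rewards is Blackwell approachability [16], as used in reinforcement learning by Miryoosefi et al. [17]. Queues of stored samples have served to simulate a learner under delayed feedback [18] and in offline evaluation [19]. Chen and Zhang [20] replay policies to obtain fresh samples when learning finitely many rewards. What we add is the use of such queues to keep the trial policies out of the environment, together with a proof that their mixture keeps the queues supplied.

## Chapter 2. Problem Setting: Lipschitz Risk Objectives

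### 2.1 Episodes and Outcomes

Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and let $P(\cdot|s,a)$ be an unknown kernel on $\mathcal S$. To cover per-step rewards and returns together, we attach a memory to the state. Let $\mathcal M$ be a finite set of memory values, let $\mathcal Z=\mathcal S\times\mathcal M$, and let $\mathcal X$ be a finite set of outcomes.

An episode starts at a fixed $z_0\in\mathcal Z$. When action $a$ is taken at $z=(s,m)$, one of two things happens:

- With probability $q(z,a)$, the episode ends with outcome $o(z,a)\in\mathcal X$.
- Otherwise, there is a *transition from* $(s,a)$. The agent observes $s'\sim P(\cdot|s,a)$, and the episode continues at $(s',f(z,a))$.

The functions $q$, $o$, and $f$ are known. An unknown initial distribution is represented by one extra starting state.

**Assumption 2.1.** *There is a known $H\ge1$ such that the expected number of steps is at most $H$, from every $z$, under every policy and every kernel on $\mathcal S$.*

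Policies may be randomized and history-dependent. We call a map $\sigma:\mathcal Z\to\mathcal A$ a *pure* policy, and write $\nu^\pi$ for the distribution of the outcome under a policy $\pi$.

The per-step setting of [1, 2] is our main example. Let $R(s,a)\in[0,1]$ be the reward. After the starting step, set $q=1-\gamma$ and $o=R(s,a)$. The memory only records whether the starting step has passed, so pure policies are deterministic stationary policies. Then $\nu^\pi$ is the distribution of the reward under the normalized discounted occupancy of $\pi$. Its mean is the normalized expected return, and its variance is the reward volatility. As in [2], the agent needs restarts but no generative model.

### 2.2 Objectives and Regret

Write $\langle u,\nu\rangle=\sum_xu(x)\nu(x)$. Let $\Phi\subset[-1,1]^{\mathcal X}$ be a known family of $M\ge2$ functions that is closed under negation. Let $\mathcal U$ be its convex hull, and define
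$$\|\nu-\nu'\|_\Phi:=\max_{\phi\in\Phi}\langle\phi,\nu-\nu'\rangle .$$
If $\mathcal X\subset\mathbb R$ and $\Phi$ consists of the functions $\pm\mathbb 1\{\cdot\le x\}$ for $x\in\mathcal X$, this is the Kolmogorov distance.

**Assumption 2.2.** *The objective $\rho$ is a known function of distributions on $\mathcal X$, and $|\rho(\nu)-\rho(\nu')|\le\Lambda\|\nu-\nu'\|_\Phi$. The constraint set $\mathcal G$ is a known closed set of distributions that contains $\nu^\pi$ for at least one policy.*

Neither $\rho$ nor $\mathcal G$ needs to be convex. In the unconstrained problem, $\mathcal G$ contains all distributions. Let $\rho^*=\sup\{\rho(\nu^\pi):\nu^\pi\in\mathcal G\}$. Before episode $k$, the agent chooses a policy $\pi_k$. We measure
$$\mathrm{Reg}(K):=\sum_{k=1}^K\big(\rho^*-\rho(\nu^{\pi_k})\big)_+,\qquad \mathrm{Viol}(K):=\sum_{k=1}^K\min_{\nu\in\mathcal G}\|\nu^{\pi_k}-\nu\|_\Phi .$$

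## Chapter 3. Analyzing a Rehearsal Algorithm

Fix a confidence parameter $\delta\in(0,1)$, and set
$$L:=\left\lceil 8\log\frac{2SAHKM|\mathcal M||\mathcal X|}{\delta}\right\rceil,\qquad \varepsilon_*:=L^{5/2}\sqrt{SA/K}.$$
Since $\|\nu-\nu'\|_\Phi\le2$, the bound we are after holds for any algorithm if $\varepsilon_*>1/2$. We therefore assume $\varepsilon_*\le1/2$, and choose the integer $I\ge1$ for which $\varepsilon:=2^{-I}\in[\varepsilon_*,2\varepsilon_*)$. Note that $I\le L$. Finally, set
$$\beta:=1280\,SL,\qquad \zeta:=\frac{11200\,L^4}{\beta\varepsilon},\qquad K_0:=\lceil K/32\rceil .$$

### 3.1 The Algorithm

Each pair $(s,a)$ has a *level* $\ell(s,a)$, which starts at zero. At level $\ell\ge1$, it has an empirical distribution $\hat P(\cdot|s,a)$ built from $\beta2^\ell$ samples.

In a simulated episode, each attempted transition from $(s,a)$ is *cut* with probability $2^{-\ell(s,a)}$. A cut ends the episode in a special state $\dagger$. We let $\mathsf P$ and $\mathsf Q$ be the resulting kernels on $\mathcal Z\cup\mathcal X\cup\{\dagger\}$ when uncut transitions follow $P$ and $\hat P$, respectively. At level zero every transition is cut, so $\hat P$ is not needed there. For a pure policy $\sigma$, let $p(\sigma)$ and $\hat p(\sigma)$ be its probabilities of being cut under $\mathsf P$ and $\mathsf Q$.

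**The planner.** For $u\in\mathcal U$, let $\hat J^\sigma(u)$ be the expected payoff of $\sigma$ under $\mathsf Q$, when an outcome $x$ pays $u(x)$ and $\dagger$ pays $-1$. Define
$$\bar v(u):=3\varepsilon+\max_{\sigma}\big\{\hat J^\sigma(u)+(3+\zeta)\hat p(\sigma)\big\},\tag{3.1}$$
and let $\sigma[u]$ be a pure maximizer. This is an ordinary planning problem in which $\dagger$ pays $2+\zeta$. The set of plausible outcome distributions is
$$\mathcal C:=\{\nu:\ \langle u,\nu\rangle\le\bar v(u)\text{ for all }u\in\mathcal U\}.$$

**The rehearsal.** The algorithm proceeds in rounds. Each round selects a target $\hat\nu\in\mathcal C$, and uses exponential weights over $\Phi$ to find pure policies whose mixture approaches it. Their episodes are simulated from buffers of stored transitions, with one buffer for each pair and level. We use the convention $u(\dagger)=0$ for $u\in\mathcal U$.

**Algorithm 3.1** Rehearse-then-Deploy

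1. **Initialize:** all levels and cut counters are zero, and all buffers are empty.
2. **Repeat** the following round, stopping as soon as $K$ real episodes have been played.
3. **Target:** let $\hat\nu$ maximize $\rho$ over $\mathcal C\cap\mathcal G$. If this set is empty, choose any distribution.
4. **Rehearsal:** for $t=1,2,\dots$:
   - Set $w_t(\phi)\propto\exp\big(\sqrt{\log M/(2t)}\,\sum_{t'<t}y_{t'}(\phi)\big)$, $u_t=\sum_\phi w_t(\phi)\phi$, and $\sigma_t=\sigma[u_t]$.
   - Simulate one episode of $\sigma_t$, with cuts. For an uncut transition from $(s,a)$, use the next unread entry of buffer $(s,a,\ell(s,a))$. For a cut at $(s,a)$, add one to the counter of that pair.
   - With $x_t\in\mathcal X\cup\{\dagger\}$ the result, set $y_t(\phi)=\langle\phi,\hat\nu\rangle-\phi(x_t)$.
   - Stop, with $T=t$, if some counter equals $\beta$ or if $K_0$ episodes have been simulated over all rounds.
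5. **Deployment:** play the uniform mixture of $\sigma_1,\dots,\sigma_T$ for $32T$ real episodes, drawing a new component at the start of each. Append every observed successor of $(s,a)$ to buffer $(s,a,\ell(s,a)+1)$.
6. **Promotion:** if the counter of some $(s,a)$ equals $\beta$, reset it and increase $\ell(s,a)$ by one. Read the first $\beta2^{\ell(s,a)}$ entries of buffer $(s,a,\ell(s,a))$, and let $\hat P(\cdot|s,a)$ be their empirical distribution.

A *shortage* occurs if the algorithm tries to read an entry that has not been stored. In that case it plays an arbitrary policy for the remaining episodes. Apart from this, real episodes affect its choices only through the entries that it reads.

### 3.2 Preliminaries

We begin by placing the algorithm on a convenient probability space. Draw independent variables
$$\xi(s,a,\ell,i)\sim P(\cdot|s,a),\qquad \ell\ge1,\ i\ge1.$$
Let the $i$-th real transition from $(s,a)$ made at level $\ell-1$ lead to $\xi(s,a,\ell,i)$. This reproduces the law of the interaction, and buffer $(s,a,\ell)$ is an initial segment of row $(s,a,\ell)$ of this table.

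Consider the *unrestricted* algorithm, which reads from the table whether or not an entry has been stored. It agrees with Algorithm 3.1 until the first shortage, and it has two properties.

**(F1)** Its choices depend only on its simulation coins and on the entries it has read. It reads each row in order, and each entry at most once. Hence, *conditionally on its own history*, each rehearsal is an episode of $\mathsf P$.

**(F2)** It first reads row $(s,a,\ell)$ after the last real episode that uses this row. Hence, *conditionally on the full history*, each real episode is an episode of the true process.

We analyze the unrestricted algorithm, and show in Proposition 3.2 that a shortage is unlikely. Each martingale below uses just one of these two filtrations.

An episode of $\mathsf P$ can be generated by running a true episode to its end and tossing a cut coin at each of its transitions. For a pure policy $\sigma$ and $u\in\mathcal U$, this coupling gives
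$$\big|\mathbb E^\sigma_{\mathsf P}[u(x)]-\langle u,\nu^\sigma\rangle\big|\le p(\sigma).\tag{3.2}$$
It also shows that the expected payoff under $\mathsf P$ is at most $\langle u,\nu^\sigma\rangle$ when $\dagger$ pays $-1$.

For $z\in\mathcal Z$, let $V_u(z)$ be the optimal expected value of $u(\text{outcome})$ from $z$ in the true process, without cuts. Extend it by $V_u(x)=u(x)$ on $\mathcal X$ and $V_u(\dagger)=-1$. These functions do not depend on the data, and $\|V_u-V_{u'}\|_\infty\le\|u-u'\|_\infty$.

Let $\varepsilon_i=2^{-i}$ and $\mathcal U_0=\{0\}$. By Lemma A.2, for $1\le i\le I$ there is a set $\mathcal U_i\subset\mathcal U$ that covers $\mathcal U$ within $\varepsilon_i$ in the supremum norm and satisfies $\log|\mathcal U_i|\le3L^2/\varepsilon_i^2$. These covers appear only in the analysis.

For $z=(s,m)$, let $\chi(z,a)=(1-q(z,a))2^{-\ell(s,a)}$ be the probability of an immediate cut.

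**Definition 3.1.** A function $D$ on $\mathcal Z\cup\mathcal X\cup\{\dagger\}$ is *$(h,b)$-stable* if $\|D\|_\infty\le b$ and, at every $(z,a)$,
$$|(\mathsf Q-\mathsf P)D|\le\sqrt{\frac{h\chi}{\beta}\operatorname{Var}_{\mathsf Q}(D)}+\frac{hb\chi}{\beta}.$$

**Lemma 3.1.** *There is an event $\mathcal E_1$, of probability at least $1-4SAL(S+L|\mathcal M|)e^{-L}$, on which the following hold whenever all levels are at most $L$.*

(i) *Every $D$ with $\|D\|_\infty\le b$ is $(\beta/64,b)$-stable.*

(ii) *If $1\le i\le I$, $u\in\mathcal U_i$, $u'\in\mathcal U_{i-1}$, and $\|u-u'\|_\infty\le3\varepsilon_i$, then $V_u-V_{u'}$ is $(50L^2/\varepsilon_i^2,\,3\varepsilon_i)$-stable.*

*Proof.* Fix $(s,a)$ and $1\le\ell\le L$, and let $n=\beta2^\ell$. The corresponding $\hat P$ is determined by the first $n$ entries of one row. We first establish bounds of the form
$$|(\hat P-P)g|\le\sqrt{h\operatorname{Var}_{\hat P}(g)/n}+hb/n\tag{3.3}$$
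for functions $g$ on $\mathcal S$ with $\|g\|_\infty\le b$.

Applying Lemma A.1 to each indicator, with $x=L$, gives
$$|\hat P(s')-P(s')|\le\sqrt{10L\hat P(s')/n}+10L/n .$$
Write $(\hat P-P)g=\sum_{s'}(\hat P(s')-P(s'))(g(s')-\hat Pg)$ and apply Cauchy–Schwarz. This gives (3.3) for every $g$, with $h=20SL=\beta/64$.

For (ii), apply Lemma A.1 to $g=(V_u-V_{u'})(\cdot,m)$, for each $m$, with
$$x=5L^2/\varepsilon_i^2\ge\log(|\mathcal U_i||\mathcal U_{i-1}|)+L.$$
A union bound over all these choices gives the stated probability.

It remains to pass from (3.3) to stability. Let $c=(1-q)(1-2^{-\ell})$ and $g=D(\cdot,f(z,a))$. Then
$$(\mathsf Q-\mathsf P)D=c(\hat P-P)g,\qquad \operatorname{Var}_{\mathsf Q}(D)\ge c\operatorname{Var}_{\hat P}(g),\qquad c/n\le\chi/\beta,$$
where the middle inequality is the law of total variance. Multiplying (3.3) by $c$ proves the claim. At level zero the two kernels coincide. $\square$

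### 3.3 Planner's Analysis

Throughout this section we work on $\mathcal E_1$, with all levels at most $L$.

Given a pure policy $\sigma$, let $\hat{\mathbb E}$ denote expectation over an episode of $\sigma$ under $\mathsf Q$. The symbol $\hat{\mathbb E}\sum$ denotes the expected sum over the steps of that episode, and $D_{\rm end}$ is the value of $D$ at its terminal state. By Assumption 2.1, for every $D$,
$$\hat{\mathbb E}D_{\rm end}-D(z_0)=\hat{\mathbb E}\sum(\mathsf QD-D).\tag{3.4}$$
We also define
$$W:=\hat{\mathbb E}\sum\frac\chi\beta=\frac{\hat p(\sigma)}\beta,\qquad E(D):=\hat{\mathbb E}\sum|(\mathsf Q-\mathsf P)D|,\qquad G(D):=\hat{\mathbb E}\sum|\mathsf PD-D|.$$

**Lemma 3.2.** *If $D$ is $(h,b)$-stable, then*
$$E(D)\le2\sqrt{hW\big(\hat{\mathbb E}D_{\rm end}^2+2bG(D)\big)}+4hbW.$$

*Proof.* At each step, $\mathsf Q(D^2)-D^2\ge\operatorname{Var}_{\mathsf Q}(D)-2b|\mathsf QD-D|$. Applying (3.4) to $D^2$ gives
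$$\hat{\mathbb E}\sum\operatorname{Var}_{\mathsf Q}(D)\le\hat{\mathbb E}D_{\rm end}^2+2b\big(G(D)+E(D)\big).$$
By stability and Cauchy–Schwarz,
$$E(D)\le\sqrt{hW\big(\hat{\mathbb E}D_{\rm end}^2+2bG(D)\big)}+\sqrt{2hbW\,E(D)}+hbW.$$
The middle term is at most $E(D)/2+hbW$, and rearranging finishes the proof. $\square$

As a first application, the empirical model cannot greatly overstate the chance of a cut.

**Lemma 3.3.** *Every pure policy satisfies $\hat p(\sigma)\le2p(\sigma)$.*

*Proof.* Let $D(z)$ be the probability under $\mathsf P$ that $\sigma$ is cut when started at $z$, with $D(\dagger)=1$ and $D=0$ on $\mathcal X$. Then $G(D)=0$ and $\hat{\mathbb E}D_{\rm end}=\hat{\mathbb E}D^2_{\rm end}=\hat p$. By (3.4), Lemma 3.1(i), and Lemma 3.2,
$$|\hat p-p|\le E(D)\le\hat p/4+\hat p/16\le\hat p/2.\qquad\square$$

The weights $u_t$ depend on the empirical model, so we need an error bound that holds over all of $\mathcal U$. Fix $u\in\mathcal U$, and choose $u^{(i)}\in\mathcal U_i$ with $\|u-u^{(i)}\|_\infty\le\varepsilon_i$ for $0\le i\le I$. Write
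$$V_i=V_{u^{(i)}},\qquad g_i=V_i-\mathsf PV_i,\qquad \Gamma_i=\hat{\mathbb E}\sum g_i,\qquad\Gamma=\Gamma_I .$$
Each $g_i$ is nonnegative, by the Bellman equation and because $V_i\ge-1=V_i(\dagger)$.

**Lemma 3.4.** *For every pure policy $\sigma$,*
$$\big|\hat J^\sigma(u^{(I)})-V_I(z_0)+\Gamma\big|\le\varepsilon+\Gamma/3+\zeta\hat p(\sigma).$$

*Proof.* Let $D_i=V_i-V_{i-1}$ and $E=\sum_{i=1}^IE(D_i)$. Equation (3.4) gives
$$\hat{\mathbb E}(V_i)_{\rm end}=V_i(z_0)-\Gamma_i+\hat{\mathbb E}\sum(\mathsf Q-\mathsf P)V_i.\tag{3.5}$$
Since $V_0$ vanishes on $\mathcal Z$, we have $(\mathsf Q-\mathsf P)V_0=0$. Taking $i=I$ in (3.5) then shows that the left side of the claim is at most $E$.

Next, subtract (3.5) for $I$ from (3.5) for $i$, and use $\|V_i-V_I\|_\infty\le2\varepsilon_i$. This gives $\Gamma_i\le\Gamma+4\varepsilon_i+E$. Consequently,
$$G(D_i)=\hat{\mathbb E}\sum|g_i-g_{i-1}|\le\Gamma_i+\Gamma_{i-1}\le2(\Gamma+E)+12\varepsilon_i .$$

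Put $\kappa=50L^2$. By Lemma 3.1(ii), $D_i$ is $(\kappa/\varepsilon_i^2,3\varepsilon_i)$-stable. Lemma 3.2 and $\varepsilon_i\ge\varepsilon$ yield
$$
\begin{aligned}
E(D_i)&\le2\sqrt{\frac{\kappa W}{\varepsilon_i^2}\big(81\varepsilon_i^2+12\varepsilon_i(\Gamma+E)\big)}+\frac{12\kappa W}{\varepsilon_i}\\
&\le18\sqrt{\kappa W}+2\sqrt{\frac{12\kappa W}{\varepsilon}(\Gamma+E)}+\frac{12\kappa W}{\varepsilon}.
\end{aligned}
$$
Let $Y=I^2\kappa W/\varepsilon$. Summing over $i$ and using the inequality of arithmetic and geometric means,
$$E\le18\sqrt{\varepsilon Y}+2\sqrt{12Y(\Gamma+E)}+12Y\le\Big(\tfrac34\varepsilon+108Y\Big)+\Big(\tfrac14(\Gamma+E)+48Y\Big)+12Y.$$
Thus $E\le\varepsilon+\Gamma/3+224Y$. Finally, $224Y\le\zeta\hat p(\sigma)$ because $I\le L$. $\square$

**Proposition 3.1 (Planner's Bound).** *On $\mathcal E_1$, if all levels are at most $L$, then for every $u\in\mathcal U$,*
$$V_u(z_0)\le\bar v(u)\le\langle u,\nu^{\sigma[u]}\rangle+21\varepsilon+(26+16\zeta)\,p(\sigma[u]).$$
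*In particular, $\mathcal C$ contains $\nu^\pi$ for every policy $\pi$.*

*Proof.* Let $\sigma^*$ be a pure policy that is optimal for $u^{(I)}$ from every state of the true process. Along $\sigma^*$, only a cut can produce a gap, so $g_I\le2\chi$ and $\Gamma\le2\hat p(\sigma^*)$. By Lemma 3.4,
$$V_I(z_0)\le\hat J^{\sigma^*}(u^{(I)})+(3+\zeta)\hat p(\sigma^*)+\varepsilon .$$
Since $\|u-u^{(I)}\|_\infty\le\varepsilon$, definition (3.1) gives
$$\bar v(u)\ge V_I(z_0)+\varepsilon\ge V_u(z_0).\tag{3.6}$$

Now take $\sigma=\sigma[u]$, and put $\Delta=5\varepsilon+(3+2\zeta)\hat p(\sigma)$. The other direction of Lemma 3.4 gives
$$\bar v(u)\le4\varepsilon+\hat J^\sigma(u^{(I)})+(3+\zeta)\hat p(\sigma)\le V_I(z_0)-\tfrac23\Gamma+\Delta .$$
Together with (3.6), this shows that $\Gamma\le3\Delta/2$ and $\bar v(u)\le V_I(z_0)+\Delta$.

It remains to convert $\Gamma$ into a loss in the true process. Let $D$ be $V_I$ minus the value function of $\sigma$ under $\mathsf P$, where outcomes pay $u^{(I)}$ and $\dagger$ pays $-1$. Then $\|D\|_\infty\le2$ and $D_{\rm end}=0$. Along $\sigma$ we have $D-\mathsf PD=g_I$, so $G(D)=\Gamma$. By (3.4), Lemma 3.1(i), and Lemma 3.2, with $h=\beta/64$,
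$$D(z_0)\le\Gamma+E(D)\le\Gamma+4\sqrt{hW\Gamma}+8hW\le2\Gamma+12hW\le3\Delta+\hat p(\sigma).$$
Removing the cuts can only increase the value of $\sigma$, so $V_I(z_0)-\langle u,\nu^\sigma\rangle\le D(z_0)+\varepsilon$. Therefore
$$\bar v(u)-\langle u,\nu^\sigma\rangle\le4\Delta+\hat p(\sigma)+\varepsilon=21\varepsilon+(13+8\zeta)\hat p(\sigma).$$
Lemma 3.3 completes the proof. $\square$

### 3.4 Rehearsal's Analysis

We now number the rehearsals $t=1,\dots,K_0$ across all rounds. Let $p_t$ be the probability that $\sigma_t$ is cut under the kernel $\mathsf P$ of its round, and let $p_t(s,a)$ be the probability that it is cut at $(s,a)$.

The next result shows that the rehearsals are paid for by the deployments. An episode can visit a pair many times, but it can be cut only once. Counting cuts is what keeps the horizon out of the bound.

**Proposition 3.2 (Supply Bound).** *There is an event $\mathcal E_2$, of probability at least $1-KH2^{-L}-(3SAL+1)e^{-L}$, on which:*

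(i) *all levels stay at most $L$, and there are at most $SAL+1$ rounds;*

(ii) $\sum_tp_t\le4\beta SAL$;

(iii) *no shortage occurs.*

*Proof.* By (F1) and Assumption 2.1, a given rehearsal is cut at a pair of level $L$ or more with probability at most $H2^{-L}$. We exclude such cuts, at a cost of $KH2^{-L}$. Every round except the last ends with a promotion, so (i) follows.

There are then at most $\beta SAL$ cuts in total. By (F1) and Lemma A.3, with probability at least $1-e^{-L}$ we have $\sum_tp_t\le2(\beta SAL+L)$. This gives (ii).

For (iii), fix $(s,a)$ and $0\le\ell<L$. We compare the demand on buffer $(s,a,\ell+1)$ with its supply, using three events that each fail with probability at most $e^{-L}$.

*Demand.* The cut coins used for $(s,a)$ at level $\ell+1$ are independent, with success probability $2^{-\ell-1}$. By the Chernoff bound, the first $2\beta2^{\ell+1}$ of them contain at least $\beta$ cuts, except with probability $e^{-\beta/4}\le e^{-L}$. The rehearsals stop using this buffer at the $\beta$-th cut. Adding the entries used for $\hat P$, the algorithm reads at most
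$$2\beta2^{\ell+1}+\beta2^{\ell+1}=6\beta2^\ell$$
entries.

*Promotion.* Let $\mathcal T$ be the set of rehearsals run while $(s,a)$ has level $\ell$. Apply Lemma A.3 to the indicators that $t\in\mathcal T$ and rehearsal $t$ is cut at $(s,a)$, in the filtration of (F1). If the pair is ever promoted to level $\ell+1$, these indicators sum to $\beta$, and so
$$\sum_{t\in\mathcal T}p_t(s,a)\ge\frac{\beta-L}2\ge\frac{7\beta}{16}.\tag{3.7}$$

*Supply.* Consider a real episode $k$ played while $(s,a)$ has level $\ell$. Let $N_k$ be its number of transitions from $(s,a)$, and let $Y_k=\min\{1,2^{-\ell}N_k\}$. Set $Y_k=0$ for the other episodes.

In the coupling of Section 3.2, a cut at $(s,a)$ requires one of $N_k$ coins to succeed, which has conditional probability at most $Y_k$. By (F2), the conditional mean of $Y_k$ is therefore at least the average of $p_t(s,a)$ over the rehearsals of its round.

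Each round has $32$ real episodes per rehearsal, and all of them precede the promotion. Lemma A.3, now in the filtration of (F2), combines with (3.7) to show that at the time of promotion
$$\sum_kY_k\ge16\sum_{t\in\mathcal T}p_t(s,a)-L\ge7\beta-L\ge6\beta .$$
The buffer then holds at least $2^\ell\sum_kY_k\ge6\beta2^\ell$ entries, which covers the demand. A union bound over $(s,a,\ell)$ finishes the proof. $\square$

We next show that the deployed mixture is close to the target in the true process.

**Proposition 3.3 (Rehearsal's Bound).** *There is an event $\mathcal E_3$, of probability at least $1-K^2(M+1)e^{-L}$, such that the following holds on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. In every round, with $T$ rehearsals, target $\hat\nu$, and deployed mixture $\pi$,*
$$T\,\|\hat\nu-\nu^\pi\|_\Phi\le21\varepsilon T+(28+16\zeta)\sum_tp_t+11\sqrt{TL},$$
*where the sum is over the rehearsals of that round.*

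*Proof.* Consider the $M$ sequences $\phi(x_t)$ and the sequence $-u_t(x_t)$. Their terms lie in $[-1,1]$. Let $\mathcal E_3$ be the event that, for each sequence and each interval of $T$ consecutive indices, the sum exceeds the sum of its conditional means by at least $-\sqrt{2TL}$ for the sequences $-\phi(x_t)$ and $u_t(x_t)$. Explicitly, with conditional means taken in the filtration of (F1), we require
$$\sum_t\big(\phi(x_t)-\mathbb E_{t-1}\phi(x_t)\big)\le\sqrt{2TL},\qquad \sum_t\big(\mathbb E_{t-1}u_t(x_t)-u_t(x_t)\big)\le\sqrt{2TL}.$$
The Azuma–Hoeffding inequality and a union bound over at most $K^2$ intervals give the stated probability. Every round is one of these intervals.

Fix a round and $\phi\in\Phi$. Since $\nu^\pi=T^{-1}\sum_t\nu^{\sigma_t}$,
$$
\begin{aligned}
T\langle\phi,\hat\nu-\nu^\pi\rangle
&\le\sum_ty_t(\phi)+\sum_tp_t+\sqrt{2TL}\\
&\le\sum_t\big(\langle u_t,\hat\nu\rangle-u_t(x_t)\big)+\sum_tp_t+(8+\sqrt2)\sqrt{TL}\\
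&\le\sum_t\langle u_t,\hat\nu-\nu^{\sigma_t}\rangle+2\sum_tp_t+11\sqrt{TL}.
\end{aligned}
$$
The first and third steps use (3.2) and $\mathcal E_3$. The second uses Lemma A.4.

By Proposition 3.1 and Assumption 2.2, the set $\mathcal C\cap\mathcal G$ is nonempty, so $\hat\nu\in\mathcal C$. Hence $\langle u_t,\hat\nu\rangle\le\bar v(u_t)$, and Proposition 3.1 gives
$$\langle u_t,\hat\nu-\nu^{\sigma_t}\rangle\le21\varepsilon+(26+16\zeta)p_t.$$
Substituting this and maximizing over $\phi$ proves the claim. $\square$

### 3.5 The Full Bound

**Theorem 3.1 (Regret Bound).** *Suppose Assumptions 2.1 and 2.2 hold. There is a universal constant $C$ such that, with probability at least $1-\delta$, Algorithm 3.1 satisfies*
$$\mathrm{Reg}(K)\le\Lambda B_K\qquad\text{and}\qquad\mathrm{Viol}(K)\le B_K,$$
*where*
$$B_K:=C\big(L^{5/2}\sqrt{SAK}+L^2S^2A\big).$$

*Proof.* By the choice of $L$, the failure probabilities of $\mathcal E_1$, $\mathcal E_2$, and $\mathcal E_3$ sum to at most $\delta$. On their intersection there is no shortage, so Algorithm 3.1 coincides with the unrestricted algorithm.

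Let $\hat\nu_k$ be the target of the round containing real episode $k$. By Proposition 3.1, the set $\mathcal C$ of that round contains every achievable distribution. Thus $\hat\nu_k\in\mathcal G$ and $\rho(\hat\nu_k)\ge\rho^*$. It therefore suffices to show that
$$\sum_{k=1}^K\|\hat\nu_k-\nu^{\pi_k}\|_\Phi\le B_K .$$

A round with $T$ rehearsals has at most $32T$ real episodes. There are at most $2SAL$ rounds, and they contain $K_0\le K$ rehearsals in total. Propositions 3.2 and 3.3, with Cauchy–Schwarz over the rounds, give
$$\sum_k\|\hat\nu_k-\nu^{\pi_k}\|_\Phi\le32\Big(21\varepsilon K+4(28+16\zeta)\beta SAL+11L\sqrt{2SAK}\Big).$$
Finally,
$$\varepsilon K\le2L^{5/2}\sqrt{SAK},\qquad \zeta\beta SAL\le11200\,L^{5/2}\sqrt{SAK},\qquad \beta SAL=1280\,L^2S^2A .\qquad\square$$

The objective enters the algorithm only through the choice of the target, which is why its shape plays no role. That choice may be a hard optimization problem, and we do not bound its running time.

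## Chapter 4. Applications of the Bound

### 4.1 Per-Step Reward Objectives

**Corollary 4.1.** *Consider a finite discounted MDP with a known deterministic reward in $[0,1]$. Let $\rho$ be a known function of the per-step reward distribution that is $\Lambda$-Lipschitz in the Kolmogorov distance. With probability at least $1-\delta$, Algorithm 3.1 satisfies*
$$\mathrm{Reg}(K)=O\Big(\Lambda\big(L^{5/2}\sqrt{SAK}+L^2S^2A\big)\Big),\qquad L=O\Big(\log\frac{2SAK}{(1-\gamma)\delta}\Big).$$
*Every deployed policy is a mixture of deterministic stationary policies. If $\rho$ is convex and there is no constraint, the same bound holds for the components actually drawn, with probability at least $1-2\delta$.*

*Proof.* Use the example of Section 2.1. Here $\mathcal X$ is the set of at most $SA$ reward values, $\Phi$ consists of the signed threshold functions, and $H=1+1/(1-\gamma)$. Theorem 3.1 gives the first claim.

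If $\rho$ is convex, the conditional mean of the objective of the drawn component is at least $\rho(\nu^{\pi_k})$. The values of $\rho$ lie in an interval of length $2\Lambda$. By the Azuma–Hoeffding inequality, passing to the components adds at most $\Lambda\sqrt{2K\log(1/\delta)}$. $\square$

The following objectives are covered. In the table, $X\sim\nu$ and $J=\mathbb EX$.

| Objective | $\rho(\nu)$ | $\Lambda$ |
|---|---|---|
| Mean-volatility | $J-\lambda\operatorname{Var}(X)$ | $1+\lambda$ |
| CVaR | $\max_{y\in[0,1]}\{y-\mathbb E(y-X)_+/\alpha\}$ | $1/\alpha$ |
| Mean–semi-deviation | $J-\lambda\,\mathbb E(J-X)_+$ | $1+2\lambda$ |
| Mean–semi-variance | $J-\lambda\,\mathbb E(J-X)_+^2$ | $1+3\lambda$ |
| Distortion | $\int_0^1g(\mathbb P(X>x))\,dx$ | $\operatorname{Lip}(g)$ |

To check the constants, integrate by parts: $|\langle u,\nu-\nu'\rangle|$ is at most the total variation of $u$ times the Kolmogorov distance. For the first row, also use $\operatorname{Var}(X)=\min_{y\in[0,1]}\mathbb E(X-y)^2$. For the third and fourth, vary $J$ and $\nu$ separately. The last row follows directly from its formula. The first two objectives are convex in $\nu$. In the last, $g$ need not be convex or concave.

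### 4.2 Return-Based Objectives

**Corollary 4.2.** *Consider the same MDP. Let $\rho$ be a known function of the distribution of the normalized return $(1-\gamma)\sum_{t\ge0}\gamma^tR(s_t,a_t)$ that is $\Lambda$-Lipschitz in the Wasserstein-1 distance. With episodes of length $\tau=\lceil\log(2K)/(1-\gamma)\rceil$, the regret bound of Corollary 4.1 holds against the best history-dependent policy.*

*Proof.* Let the memory hold the time and the partial return, with each term rounded down to a multiple of $1/(K\tau)$. End the episode after $\tau$ steps, with this partial return as its outcome. The sizes of $\mathcal M$ and $\mathcal X$ are polynomial in $K$ and $\tau$.

However the policy continues, the outcome is within $2/K$ of the return. On $[0,1]$, the Wasserstein-1 distance is at most the Kolmogorov distance. Theorem 3.1 therefore applies to the outcome, and passing back to the return adds at most $4\Lambda$ to the regret. $\square$

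### 4.3 A Lower Bound

We use the standard embedding of a bandit in a tree (see, e.g., [21]), arranged so that it applies to the mean-volatility for every $\lambda$.

**Theorem 4.1.** *Let $S\ge4$, $A\ge2$, $K\ge SA$, $1-1/\log_2S\le\gamma<1$, and $\lambda\ge0$. For every algorithm, there is an MDP with at most $S$ states, $A$ actions, and known rewards in $\{0,1\}$, on which the per-step mean-volatility objective satisfies*
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac{1+\lambda}{1280}\sqrt{SAK}.$$

*Proof.* Let $d$ be the largest integer with $2^{d+1}+1\le S$. Episodes start at the root of a complete binary tree of depth $d$. At an internal node, one action moves left and the others move right. The leaf-action pairs form $n=2^dA$ arms, where $SA/4\le n\le SA$.

Arm $j$ leads to an absorbing good state with probability $(3+\theta_j)/4$, and to an absorbing bad state otherwise, where $\theta_j\in[0,1]$. The reward is zero in the bad state and one elsewhere.

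If a policy selects an arm with expected parameter $\bar\theta$, its per-step reward is Bernoulli with mean
$$J=1-\gamma^{d+1}(1-\bar\theta)/4\ge3/4.$$
On $[3/4,1]$, the objective $J-\lambda J(1-J)$ has derivative at least $(1+\lambda)/2$. Also, $\gamma^{d+1}\ge\gamma^{\log_2S}\ge1/4$. The regret of the episode is therefore at least
$$\frac{1+\lambda}{32}\Big(\max_j\theta_j-\bar\theta\Big).$$

A player of the Bernoulli bandit $\theta$ can simulate each episode with one pull. It runs the policy down the tree and pulls the selected arm. It moves to the good state if the pull succeeds or if an independent coin of bias $3/4$ does. It then truncates the trajectory at an independent geometric time. By Lemma A.5, some $\theta$ forces this player to have expected regret at least $\sqrt{nK}/20\ge\sqrt{SAK}/40$. $\square$

Taking $\lambda=0$ gives the risk-neutral lower bound. Under the conditions of the theorem and for $K\ge S^3A$, the minimax regret over all $\Lambda$-Lipschitz per-step objectives is thus $\tilde\Theta(\Lambda\sqrt{SAK})$. For the mean-volatility itself, it is $\tilde\Theta((1+\lambda)\sqrt{SAK})$.

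## Conclusions

In tabular problems with known rewards, a Lipschitz risk objective can be learned at the risk-neutral regret rate, up to its Lipschitz constant and logarithmic factors. This holds without convexity, and with every deployed policy charged for its own risk. The algorithm does use a separate batch of samples to calibrate its policies. That batch is collected by the calibrated policies themselves, and it costs only a constant factor.

### Future Work

- For non-convex objectives we deploy mixtures. We do not know whether randomized stationary policies attain the same rate.
- The additive $S^2A$ term matches the risk-neutral bound of [3], but our lower bound does not show that it is needed.
- The dependence on $\Lambda$ is optimal over the whole class, but not for every objective. For CVaR, specialized methods depend more mildly on $\alpha$ [5].
- The rehearsal replays transitions from identical state-action pairs. Continuous state spaces would require a substitute for this step.

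## Bibliography

[1] L. Bisi, L. Sabbioni, E. Vittori, M. Papini, and M. Restelli. Risk-averse trust region optimization for reward-volatility reduction. *IJCAI*, 2020.

[2] K. Eldowa. *Analyzing the Complexity of Mean-Volatility Algorithms for Risk-Averse Reinforcement Learning.* Master's thesis, Politecnico di Milano, 2021.

[3] Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

[4] S. Zhang, B. Liu, and S. Whiteson. Mean-variance policy iteration for risk-averse reinforcement learning. *AAAI*, 2021.

[5] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[6] K. Wang, D. Liang, N. Kallus, and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. *ICML*, 2025.

[7] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

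[8] O. Bastani, Y. J. Ma, E. Shen, and W. Xu. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022.

[9] Y. Chen, X. Zhang, S. Wang, and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.

[10] Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

[11] T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.

[12] S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. *IEEE Journal of Selected Topics in Signal Processing*, 2016.

[13] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[14] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

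[15] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[17] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

[18] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[19] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

[20] Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

[21] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.

[22] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

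[23] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[24] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let $\hat P$ be the empirical distribution of $n\ge2$ independent draws from $P$, and let $g$ be a fixed function with $\|g\|_\infty\le b$. With probability at least $1-4e^{-x}$,*
$$|(\hat P-P)g|\le\sqrt{10x\operatorname{Var}_{\hat P}(g)/n}+10xb/n .$$

*Proof.* Apply [22, Theorem 4] to both tails, rescaled to an interval of length $2b$. It gives the bound
$$\sqrt{\frac{2x\operatorname{Var}_{\hat P}(g)}{n-1}}+\frac{14xb}{3(n-1)},$$
and $n-1\ge n/2$. $\square$

**Lemma A.2 (Maurey).** *For $\eta\in(0,1]$, the set $\mathcal U$ has an $\eta$-cover in the supremum norm, contained in $\mathcal U$, whose logarithmic size is at most $3L^2/\eta^2$.*

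*Proof.* Write $u\in\mathcal U$ as the mean of a random element of $\Phi$, and average $N=\lceil2\log(4|\mathcal X|)/\eta^2\rceil$ independent copies. By Hoeffding's inequality and a union bound over $\mathcal X$, the average is within $\eta$ of $u$ with probability at least $1/2$. There are at most $M^N$ such averages, and $N\log M\le3L^2/\eta^2$. $\square$

**Lemma A.3.** *Let $Y_t\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-L}$:*
$$\sum_{t\le n}Y_t\ge\frac12\sum_{t\le n}\mu_t-L,\qquad\qquad\sum_{t\le n}Y_t\le2\sum_{t\le n}\mu_t+L.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_{t\le n}(\mu_t/2-Y_t)$ and $\exp\sum_{t\le n}(Y_t-2\mu_t)$ are nonnegative supermartingales. Ville's inequality gives both claims. $\square$

**Lemma A.4.** *For any gains $y_t(\phi)\in[-2,2]$ and any $T\ge1$, the weights of Algorithm 3.1 satisfy*
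$$\max_{\phi\in\Phi}\sum_{t\le T}y_t(\phi)-\sum_{t\le T}\sum_{\phi\in\Phi}w_t(\phi)y_t(\phi)\le8\sqrt{T\log M}.$$

*Proof.* After rescaling to losses in $[0,1]$, the learning rate is $\sqrt{8\log M/t}$. For this rate, [23, Theorem 2.3] bounds the regret by $\sqrt{2T\log M}+\sqrt{\log M/8}$. Multiplying by four gives the claim. $\square$

**Lemma A.5** ([24, Theorem 3.5]). *For $K\ge n\ge2$ and any bandit algorithm, there are $n$ Bernoulli arms on which its expected regret over $K$ pulls is at least $\sqrt{nK}/20$.*
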